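\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Limit points of the price of anarchy]{The limit points of the price of anarchy of the proportional compensation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A fixed budget is divided between $N$ producers in proportion to their outputs. Rokhlin and Usov showed that for identical convex costs with power asymptotics at the origin the price of anarchy $\mathscr A_N$ has a limit, which is at most $e^{1/e}$. We determine what remains of this result for arbitrary identical smooth increasing convex costs. (i) An interval $[\ell,h]$ is the set of limit points of $\mathscr A_N$ for some such cost iff $1\le\ell\le e^{1/e}$ and $\ell\le h\le H(\ell)$, where $H$ is an explicitly described function with $H(1)=2$ and $H(e^{1/e})=e^{1/e}$. (ii) The sequence $\mathscr A_N$ converges iff the elasticity of the cost has a finite or infinite limit at the origin. (iii) For every $R\ge 1$ we find the highest level that $\mathscr A_N$ can asymptotically sustain on infinitely many ranges $n\le N\le Rn$. For large $R$ its logarithm is $1/e+\pi^2/(2e\ln^2R)+O(\ln^{-3}R)$. The upper bounds in (i) and (iii) hold almost surely if the common cost is multiplied by i.i.d.\ factors bounded away from zero. For linear costs the same argument proves a conjecture of Rokhlin and Usov.
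\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}
Suppose that a manager with a budget $M$ wants $N$ producers (agents) to deliver as much of a good as possible. The output $x_i$ costs agent $i$ the amount $\varphi_i(x_i)$. A manager who knows the costs and merely reimburses them obtains
$$ s^*=\max\left\{\sum_{i=1}^N x_i:\ \sum_{i=1}^N\varphi_i(x_i)\le M,\ x\ge 0\right\}.$$
This is the \emph{normative} compensation scheme. The \emph{proportional} scheme needs no such knowledge. It leaves the agents to play the contest with the payoffs
\begin{equation}\label{game}
 M\frac{x_i}{x_1+\dots+x_N}-\varphi_i(x_i),
\end{equation}
where $0/0=0$. If $\overline s$ is the total output in equilibrium, then $\mathscr A_N=s^*/\overline s$ is the \emph{price of anarchy}.

Rokhlin and Usov \cite{RU} proved that $\mathscr A_N\to\alpha^{1/\alpha}$ for identical convex costs with $\varphi(y)\sim cy^\alpha$, $\varphi'(y)\sim\alpha cy^{\alpha-1}$ as $y\to 0$. They obtained the same limit for the costs $c_iy^\alpha$, $\alpha>1$, if no agent dominates, and conjectured it for $\alpha=1$ and i.i.d.\ coefficients bounded away from zero. Since $\alpha^{1/\alpha}\le e^{1/e}$, a large contest loses at most $31\%$ of the output, whatever the exponent. One may therefore hope that the assumption of a power law is superfluous. We show exactly how far it can be removed. All our bounds come with matching examples.

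Two related phenomena are known. First, for a single budget the natural worst-case constant is $2$ rather than $e^{1/e}$. It appears for a uniform price in large procurement markets \cite{AGN} and for cost-oblivious payment rules with binary participation \cite{Comp}. The worst costs there are adapted to the budget, and Rubinstein and Zhao \cite{RZ} showed that the optimal guarantee in procurement strictly improves if one market has to serve a distribution of budgets. In our problem one cost function has to serve all the budgets per agent $M/N$. Second, in routing games the price of anarchy converges in light or heavy traffic under assumptions of regular variation, and may oscillate without them: see \cite{CCS,CCMS}. For the game \eqref{game} we obtain a necessary and sufficient condition for convergence, and describe all possible ranges of oscillation.

Our starting point is that the logarithm of the price of anarchy plays the role of the delay in a linear delay differential equation solved by the cost function. The bound $e^{1/e}$ then corresponds to the classical threshold $1/e$ for the existence of positive solutions \cite{KC,GL}. The first two steps in the proof of Theorem~\ref{th:1}, and the use of an oscillating solution for comparison in Theorem~\ref{th:3}, are standard devices of that theory. The closest result to Theorem~\ref{th:1} is due to Pituk, I.~Stavroulakis and J.~Stavroulakis \cite{PSS}, who found the sharp relation between the lower and upper limits of the delay for arbitrary positive solutions. Convexity of the cost is an additional restriction, and it changes the answer: for instance, our delay never exceeds $\ln 2$, while in general it may approach $1$. Theorem~\ref{th:2} is in the spirit of the Mercerian theorems of \cite[Chapter 5]{BGT}.

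In Section~\ref{sec:2} we derive the delay equation and a variational formula for the price of anarchy, which allows us to paste cost functions together. Section~\ref{sec:3} contains the results. For identical smooth increasing convex costs we describe all possible sets of limit points of $\mathscr A_N$ (Theorem~\ref{th:1}). In particular, the $31\%$ bound always holds in the limit along some subsequence, while along another subsequence the loss may tend to $50\%$. For the same costs we characterize the existence of the limit (Theorem~\ref{th:2}) and find how long $\mathscr A_N$ can stay at a given level above $e^{1/e}$ (Theorem~\ref{th:3}). Finally, we transfer the upper bounds to the costs $c_i\varphi$ with i.i.d.\ factors bounded away from zero (Theorem~\ref{th:4}). The conjecture of \cite{RU} is a by-product.

\section{Compensation schemes for identical producers}\label{sec:2}
Call a continuous function $\varphi:\mathbb R_+\to\mathbb R_+$ \emph{admissible} if $\varphi(0)=0$ and on $(0,\infty)$ it is twice continuously differentiable with $\varphi'>0$, $\varphi''\ge 0$. For admissible costs and $N\ge 2$ the game \eqref{game} has a unique pure Nash equilibrium $\overline x$ (see \cite{SO,CH}), which is characterized by the conditions $\overline s=\sum_i\overline x_i>0$ and
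\begin{equation}\label{foc}
 \varphi_i'(\overline x_i)\ge\frac{M}{\overline s}\left(1-\frac{\overline x_i}{\overline s}\right),\quad\text{with equality if }\overline x_i>0.
\end{equation}

The extremal costs will have corners, so we also use the class $\mathcal C$ of all convex functions $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$, $\varphi\not\equiv 0$. Let all agents have the cost $\varphi\in\mathcal C$, and let $B>0$ denote the budget per agent.

(i) \emph{Normative scheme}. Define $y^*(B)$ by $\varphi(y^*(B))=B$. By convexity, $s^*=Ny^*(M/N)$.

(ii) \emph{Linear piece rates}. Let $\hat y(B)$ be the unique maximizer in
$$ \Phi(B)=\max_{y>0}\{B\ln y-\varphi(y)\}.$$
Equivalently, $B/\hat y\in\partial\varphi(\hat y)$: the output $\hat y$ is optimal for an agent at the piece rate $B/\hat y$, which exhausts the budget. Since $\partial\varphi$ is monotone, both $\hat y(B)$ and $B/\hat y(B)$ are non-decreasing. Put
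$$ A_\varphi(B)=y^*(B)/\hat y(B).$$

(iii) \emph{Proportional scheme}. If $\varphi$ is admissible, then by \eqref{foc} each agent produces $\overline y=\hat y\bigl(M(N-1)/N^2\bigr)$. The two monotonicity properties give
\begin{equation}\label{AN}
 A_\varphi(M/N)\le\mathscr A_N\le\frac{N}{N-1}A_\varphi(M/N).
\end{equation}

For admissible $\varphi$ introduce the elasticity $\alpha(y)=y\varphi'(y)/\varphi(y)\ge 1$ and the function $\rho(y)=A_\varphi(y\varphi'(y))$. By definition,
\begin{equation}\label{delay}
 y\varphi'(y)=\varphi(\rho(y)y),\qquad\text{that is,}\qquad \ln\alpha(y)=\int_y^{\rho(y)y}\alpha(r)\frac{dr}{r}.
\end{equation}
In the variable $-\ln y$ this is a differential equation with the delay $\ln\rho$. The inequalities $\varphi(y)\le y\varphi'(y)\le\varphi(2y)$ show that $1\le\rho\le 2$.

For the examples we need another representation. Let $\mathcal U$ be the set of non-decreasing $1$-Lipschitz functions on $\mathbb R$. For $\varphi\in\mathcal C$ the function $u(b)=\ln\hat y(e^b)$ belongs to $\mathcal U$. We call it the \emph{profile} of $\varphi$. The function $\Phi$ is convex and $\Phi'=\ln\hat y$. Moreover, $\Phi(0+)=0$, since $0\le\varphi(\hat y(B))\le B$ and $B\hat y(1)\le\hat y(B)\le\hat y(1)$ for $B\le 1$. Hence, for all $K>0$,
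$$ K\ln y^*(B)-B\le\Phi(K)=\int_0^K\ln\hat y(z)\,dz.$$
Equality holds for $K=y^*\varphi'_+(y^*)$, and this value is at least $B$. Substituting $B=e^b$, $K=e^{b+k}$, we obtain $\ln A_\varphi(e^b)=L_u(b)$, where
\begin{equation}\label{L}
 L_u(b)=\inf_{k\ge 0}\left\{e^{-k}+\mathsf E\,u(b+k-\eta)-u(b)\right\}
\end{equation}
and $\eta$ is a standard exponential random variable. We define $L_u$ by this formula for all $u\in\mathcal U$.

As a function of $b$, the expression in braces is a difference of two elements of $\mathcal U$. So $L_u$ is $1$-Lipschitz. Together with \eqref{AN} this shows that for an admissible cost the limit points of $\mathscr A_N$ fill the interval $[\ell,h]$, where
\begin{equation}\label{lh}
 \ell=\liminf_{y\to 0}\rho(y),\qquad h=\limsup_{y\to 0}\rho(y).
\end{equation}

The functional \eqref{L} is almost local: for $u,v\in\mathcal U$ and $T>0$
\begin{equation}\label{local}
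 |L_u(b)-L_v(b)|\le\int_{b-T}^{b+T}|u'-v'|\,dr+2e^{-T}.
\end{equation}
Indeed, since $u$ is non-decreasing, the restriction $k\le T$ raises the infimum in \eqref{L} by at most $e^{-T}$, and similarly for $v$. For $0\le k\le T$ the expressions in braces for $u$ and $v$ differ by at most the integral in \eqref{local} plus $\mathsf E(\eta-T)^+=e^{-T}$. This estimate will be used with two constructions.

\emph{Smoothing}. For every $u\in\mathcal U$ there is an admissible cost such that
\begin{equation}\label{smooth}
 \ln\mathscr A_N-L_u(\ln(M/N))\to 0,\qquad N\to\infty.
\end{equation}
Take a continuous $\sigma:\mathbb R\to[0,1]$ with $\int_{\mathbb R}|\sigma-u'|\,db<\infty$, and let $v$ be a primitive of $\max\{\sigma(b),1/(1+|b|)\}$. Then $v\in\mathcal U$ is a $C^1$ diffeomorphism of $\mathbb R$. The function $\varphi'(y)=\exp(v^{-1}(\ln y)-\ln y)$ is positive, non-decreasing and continuously differentiable, so it defines an admissible cost. Its profile is $v$, and \eqref{smooth} follows from \eqref{AN}, \eqref{local}.

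\emph{Concatenation}. Given $u_n\in\mathcal U$ and $T_n\ge n$, cover $(-\infty,0]$, from right to left, by adjacent intervals $[b_n-2T_n,b_n+2T_n]$, $n\ge 1$. A concatenation of the $u_n$ is a function $u\in\mathcal U$ with $u'(b_n+r)=u_n'(r)$ for almost all $|r|\le 2T_n$.

\section{The price of anarchy for a large number of producers without a power law}\label{sec:3}
We first define the function $H$. Put $H(1)=2$. For $t\in(1,e^{1/e}]$ let $\lambda=\lambda(t)\in(1,e]$ be the solution of $\lambda^{1/\lambda}=t$. It is continuous and strictly increasing in $t$. For a function $\psi$ on $(0,\infty)$ put
$$ J_\psi(y)=y^{-\lambda}\psi(y)-\lambda\int_y^{ty}r^{-\lambda-1}\psi(r)\,dr.$$
Since $t^\lambda=\lambda$, we have
\begin{equation}\label{J}
 J_\psi'(y)=y^{-\lambda-1}\bigl(y\psi'(y)-\psi(ty)\bigr).
\end{equation}
Consider the power function, continued to the left by its tangent:
$$ G(x)=\begin{cases}1+\lambda(x-1),& x\le 1,\\ x^\lambda,& x\ge 1,\end{cases}\qquad Q(x)=\frac{G^{-1}(\lambda x)}{x}.$$
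The ratio $G(x)/x$ strictly increases, so $Q$ strictly decreases on $(0,1]$ to $Q(1)=t$. Thus $xG'(x)=\lambda x>G(tx)$ for $x<1$, and $J_G$ strictly increases on $(0,1]$. Furthermore, $J_G(1-1/\lambda)<0$ and $J_G(1)=1-\ln\lambda\ge 0$. Hence $J_G$ has a unique zero $\xi\in(1-1/\lambda,1]$, which depends continuously on $t$. Put
\begin{equation}\label{H}
 H(t)=Q(\xi).
\end{equation}
More explicit expressions are given in Remark~\ref{rem:1}.

\begin{theorem}\label{th:1}
An interval $[\ell,h]$ is the set of limit points of $\mathscr A_N$ for some admissible cost $\varphi_i=\varphi$ if and only if
$$ 1\le\ell\le e^{1/e},\qquad \ell\le h\le H(\ell).$$
\end{theorem}

\begin{proof}
Let $\ell$, $h$ be given by \eqref{lh}. For $\ell=1$ the necessity follows from $\rho\le 2$. In steps (i)--(iii) we assume that $\ell>1$ and take $t\in(1,\ell)$.

(i) By \eqref{delay}, for all small $y$
\begin{equation}\label{ineq}
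 y\varphi'(y)\ge\varphi(ty).
\end{equation}
It follows that
\begin{equation}\label{doubling}
 \varphi(y)\ge\int_{y/\sqrt t}^{y}\varphi(tr)\frac{dr}{r}\ge\frac{\ln t}{2}\,\varphi(\sqrt t\,y).
\end{equation}
Therefore $\alpha_-=\liminf_{y\to 0}\alpha(y)$ is finite. From $\alpha(y)\ge\varphi(ty)/\varphi(y)$ we get $\alpha_-\ge t^{\alpha_-}$, which is possible only for $t\le e^{1/e}$. This argument applies to any positive increasing $C^1$ solution of \eqref{ineq}. Letting $t\uparrow\ell$, we conclude that $\ell\le e^{1/e}$ and $\alpha_-\ge\lambda(\ell)$.

(ii) Fix $t$ and $\lambda=\lambda(t)$. We claim that $J_\varphi\ge 0$ near the origin. By \eqref{J} and \eqref{ineq}, $J_\varphi$ is non-decreasing there. Suppose that $J_\varphi(y_0)=-\delta<0$ for a small $y_0$. As $\lambda\ln t=\ln\lambda\le 1$, the positive function $w(y)=y^{-\lambda}\varphi(y)$ satisfies
$$ w(y)\le\max_{[y,ty]}w-\delta,\qquad y\le y_0.$$
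For the maxima $m_j$ of $w$ on $[t^{-j}y_0,t^{1-j}y_0]$, $j\ge 0$, this gives $m_{j+1}\le\max\{m_j,m_{j+1}\}-\delta$. So $m_{j+1}\le m_j-\delta$ for all $j$, which contradicts $w>0$.

(iii) Since $\alpha_-\ge\lambda(\ell)>\lambda$, we have $\alpha>\lambda$ near the origin. For small $y$ choose $x\in(1-1/\lambda,1)$ with $\lambda x/G(x)=\alpha(y)$, and rescale the cost:
$$ \psi(r)=G(x)\frac{\varphi(ry/x)}{\varphi(y)}.$$
Then $\psi(x)=G(x)$ and $\psi'(x)=\lambda$. By convexity, $\psi\ge G$ on $[x,1]$. The same is true on $[1,2]$, because $2y/x$ is small and therefore $r^{-\lambda}\psi(r)$ increases on this interval. The number $J_\psi(x)$ is a positive multiple of $J_\varphi(y)$. Hence
$$ 0\le J_\psi(x)\le J_G(x),$$
and $x\ge\xi$. On the other hand, $G(\rho(y)x)\le\psi(\rho(y)x)=x\psi'(x)=\lambda x$. Thus
$$ \rho(y)\le Q(x)\le Q(\xi)=H(t).$$
Letting $y\to 0$ and then $t\uparrow\ell$, we obtain $h\le H(\ell)$.

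(iv) We turn to the examples. Put $\lambda=\lambda(\ell)$, where $\lambda(1)=1$. If $h=\ell$, take $\varphi(y)=y^\lambda$. This covers the case $\ell=e^{1/e}$, where $\xi=1$ and $H(\ell)=\ell$.

Let $\ell<e^{1/e}$ and $\ell<h'<H(\ell)$. We construct $\psi\in\mathcal C$ such that
\begin{equation}\label{block}
 \min_{B>0}A_\psi(B)=\ell,\qquad\max_{B>0}A_\psi(B)=h',
\end{equation}
and the derivative of the profile of $\psi$ tends to $1/\lambda$ at both ends of $\mathbb R$.

For $\ell=1$ put $\theta=2-h'$ and $\psi(y)=\max\{\theta y,y-1+\theta\}$. On the intervals $(0,\theta]$, $[\theta,1]$, $[1,\infty)$ the function $\hat y(B)$ equals $B/\theta$, $1$, $B$, and $A_\psi(B)$ equals $1$, $1+B-\theta$, $1+(1-\theta)/B$ respectively. So $\psi$ has the required properties.

For $\ell>1$ put $t=\ell$ and choose $x_0\in(\xi,1)$ with $Q(x_0)=h'$. Let $\psi=G$ on $[x_0,\infty)$, and extend $\psi$ continuously to $(0,x_0]$ by solving
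$$ y\psi'(y)=\psi(ty)$$
successively on the intervals $I_j=[t^{-j-1}x_0,t^{-j}x_0]$. By \eqref{J}, on $(0,x_0]$ the function $J_\psi$ equals the constant $\gamma=J_G(x_0)>0$. In terms of $w(y)=y^{-\lambda}\psi(y)$,
$$ w(y)=\gamma+\lambda\int_y^{ty}w(r)\frac{dr}{r},\qquad y\le x_0.$$
This identity excludes a largest zero of $w$, so $w>0$. It also shows that $d=w-\gamma/(1-\ln\lambda)$ satisfies $|d(y)|\le\ln\lambda\cdot\max_{[y,ty]}|d|$. As $\ln\lambda<1$, the maxima of $|d|$ on $I_j$ decay geometrically. Thus $w$ has a positive finite limit at the origin, and $\psi(0+)=0$.

The function $\psi$ is increasing and $y\psi'(y)\ge\psi(y)$ for $y\ne x_0$. Hence $\psi(y)/y$ is non-decreasing, and so is $\psi'(y)=\psi(ty)/y$ on $(0,x_0)$. At $x_0$ the derivative jumps up from $G(tx_0)/x_0$ to $\lambda$. Therefore $\psi\in\mathcal C$, and
$$ A_\psi(B)=\begin{cases}
 t,& B\le G(tx_0)\ \text{ or }\ B\ge\lambda,\\
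 G^{-1}(B)/x_0,& G(tx_0)\le B\le\lambda x_0,\\
 Q(B/\lambda),& \lambda x_0\le B\le\lambda.
\end{cases}$$
This proves \eqref{block}. For large $B$ the profile has the slope $1/\lambda$. For small $B$ we have $B=\psi(t\hat y(B))$, so the slope is the reciprocal of the elasticity of $\psi$ at $t\hat y(B)$. At a point $y<x_0$ this elasticity is $\lambda w(ty)/w(y)$, which tends to $\lambda$ as $y\to 0$.

(v) Let $\ell<h\le H(\ell)$. Choose $h_n'\in(\ell,H(\ell))$ with $h_n'\to h$, and let $u_n$ be the profiles of the corresponding functions from step (iv). Take $T_n\ge n$ so large that $L_{u_n}$ attains its minimum and maximum in $[-T_n,T_n]$, and $|u_n'-1/\lambda|\le 1/n$ outside this interval. Let $u$ be a concatenation of the $u_n$. For fixed $T$ and large $n$,
$$ |u'(b_n+r)-u_n'(r)|\le\frac{2}{n-1}\quad\text{for almost all }|r|\le 2T_n+T.$$
By \eqref{local}, $\sup_{|r|\le 2T_n}|L_u(b_n+r)-L_{u_n}(r)|\to 0$. So the lower and upper limits of $L_u$ at $-\infty$ are $\ln\ell$ and $\ln h$. The smoothing \eqref{smooth} gives the desired admissible cost.
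\end{proof}

\begin{remark}\label{rem:1}
The integral defining $J_G$ is elementary. Put $\xi_0=(1-1/\lambda)^2/(t-1)$. If $t\xi_0\le 1$, then $\xi=\xi_0$. Otherwise $X=\xi^{1-\lambda}$ is the root $X\ge 1$ of the equation
$$ X-1-\ln X=(1-1/\lambda)(1-\ln\lambda).$$
Consequently,
$$ H(t)=\begin{cases}
 (\lambda t-1)/(\lambda-1),& \xi_0\le 1/\lambda,\\
 t\,\xi_0^{1/\lambda-1},& 1/\lambda\le\xi_0\le 1/t,\\
 t\,X^{1/\lambda},& \xi_0\ge 1/t.
\end{cases}$$
For instance, $H(\sqrt 2)=\sqrt{8(\sqrt 2-1)}$. Other values are shown in Table~\ref{tab:1}. For $t>1$ we have $H(t)<2$, since $G(2\xi)\ge G(\xi)+\lambda\xi>\lambda\xi$. Thus, if the loss tends to $50\%$ along one subsequence, then it tends to zero along another.
\end{remark}

The next result gives the weakest assumption under which the limit in \cite[Theorem 1]{RU} exists. We use a theorem of Deny \cite{Deny}: if $\nu$ is a non-negative Radon measure on $\mathbb R$ whose support generates a dense subgroup, then every non-negative continuous solution of $f(x)=\int f(x+r)\,\nu(dr)$, $x\in\mathbb R$, is a mixture of the exponentials $e^{\beta x}$ with $\int e^{\beta r}\nu(dr)=1$.

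\begin{theorem}\label{th:2}
Let $\varphi_i=\varphi$ be admissible. The sequence $\mathscr A_N$ converges if and only if the limit
$$ \alpha_0=\lim_{y\to 0}\frac{y\varphi'(y)}{\varphi(y)}\in[1,\infty]$$
exists. In this case $\mathscr A_N\to\alpha_0^{1/\alpha_0}$, where the right-hand side is understood as $1$ for $\alpha_0=\infty$.
\end{theorem}

\begin{proof}
(i) Suppose that $\alpha_0$ exists. If it is finite, then \eqref{delay} gives $\ln\rho(y)\to\alpha_0^{-1}\ln\alpha_0$. If it is infinite, then for every $m>1$ and all small $y$
$$ \varphi\bigl(m^{1/m}(1+1/m)y\bigr)\ge m\,\varphi\bigl((1+1/m)y\bigr)\ge y\varphi'(y).$$
So $\rho(y)\le m^{1/m}(1+1/m)$, and $\rho(y)\to 1$.

(ii) Conversely, let $\rho(y)\to t$, and put $\alpha_+=\limsup_{y\to 0}\alpha(y)$. Suppose that for some $q>t$ and some $\mu$ with $t^\mu<\mu$ there are arbitrarily small $y_1$ such that $\alpha<\mu$ on $[y_1,qy_1]$. We claim that
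\begin{equation}\label{trap}
 \alpha_+\le\mu,\qquad\alpha_+\le t^{\alpha_+}.
\end{equation}
Take such a point $y_1$ with $\rho\le q$ and $\rho^\mu<\mu$ on $(0,y_1]$. At the largest $y<y_1$ with $\alpha(y)=\mu$ the equation \eqref{delay} would give $\mu\le\rho(y)^\mu$. Hence no such point exists, and $\alpha_+\le\mu$. The second inequality now follows from \eqref{delay}.

(iii) Let $t=1$. If $\alpha(y)$ does not tend to infinity, then $\alpha(y_2)<m$ for some $m>1$ and arbitrarily small $y_2$. On $[(1-1/(2m))y_2,y_2]$ convexity gives $\varphi\ge\varphi(y_2)/2$, and so $\alpha<2m$. By \eqref{trap} with $\mu=2m$, we get $\alpha_+=1$.

(iv) Let $t>1$. By Theorem~\ref{th:1}, $t\le e^{1/e}$. Denote by $\lambda_1\le\lambda_2$ the roots of $t^\beta=\beta$, so that $t^\beta<\beta$ between them. By \eqref{doubling}, used with any number from $(1,t)$ in place of $t$, the function $\alpha(y)\le\varphi(2y)/\varphi(y)$ is bounded near the origin. Therefore, for any $y_n\to 0$, a subsequence of the functions $\varphi(y_ny)/\varphi(y_n)$ converges locally uniformly on $(0,\infty)$ to a positive function $\psi$ with $\psi(y)\le y$ for $y\le 1$. By \eqref{delay}, the derivatives also converge locally uniformly, and $y\psi'(y)=\psi(ty)$. Thus $f(x)=\psi(e^x)$ satisfies
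$$ f(x)=\int_{-\infty}^{\ln t}f(x+r)\,dr.$$
By Deny's theorem, $\psi(y)=a_1y^{\lambda_1}+a_2y^{\lambda_2}$ with $a_1,a_2\ge 0$. In particular, all limit points of $\alpha$ at the origin lie in $[\lambda_1,\lambda_2]$.

If the continuous function $\alpha$ has no limit, then we can choose $y_n$ so that $\alpha(y_n)$ tends to a point of $(\lambda_1,\lambda_2)$. In this case $a_1>0$, and on $[1,2]$ the elasticity of $\psi$ is less than some $\mu\in(\lambda_1,\lambda_2)$. So $\alpha<\mu$ on $[y_n,2y_n]$ for infinitely many $n$. Now \eqref{trap} implies $\alpha_+\le\lambda_1$, a contradiction.
\end{proof}

\begin{remark}\label{rem:2}
By Theorem~\ref{th:2}, the limit already fails to exist for the admissible cost $y^2(4+\sin\ln y)$. The theorem can also be stated in terms of the reward dissipation
$$ D_N=\frac{N\varphi(\overline y)}{M}=\frac{1-1/N}{\alpha(\overline y)},$$
considered in \cite{CH,RU}. Since $y\varphi'(y)-\varphi(y)$ is non-decreasing, $\varphi(\hat y(B))$ is $1$-Lipschitz in $B$. Hence $D_N$ has the same limit points as $\varphi(\hat y(B))/B=1/\alpha(\hat y(B))$, $B\to 0$. So $\mathscr A_N$ converges iff $D_N$ has a limit $D$, and then $\mathscr A_N\to D^{-D}$, where $0^0=1$.
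\end{remark}

By Theorem~\ref{th:1}, the price of anarchy cannot stay forever at a level $t>e^{1/e}$. To measure how long it can stay there, put
\begin{equation}\label{Theta}
 \Theta(R)=\sup_\varphi\,\limsup_{n\to\infty}\,\min_{n\le N\le Rn}\mathscr A_N,\qquad R\ge 1,
\end{equation}
where the supremum is taken over identical admissible costs. Clearly, $\Theta$ is non-increasing.

For $t\in(e^{1/e},2]$ define a $C^1$ function $\chi_t$ on $(0,\infty)$ by successive integration:
\begin{equation}\label{chi}
 \chi_t(y)=y-t+1,\quad y\ge 1;\qquad y\chi_t'(y)=\chi_t(ty),\quad y\le 1.
\end{equation}
If $\chi_t$ were positive everywhere, it would be increasing, and this is impossible by step (i) in the proof of Theorem~\ref{th:1}. Let $y_t\in(0,1]$ be its largest zero. Then $\chi_t$ increases on $[y_t,\infty)$, and $0<\chi_t(ty_t)\le\chi_t(t)=1$. Put
$$ R_t=1/\chi_t(ty_t).$$

\begin{theorem}\label{th:3}
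The supremum in \eqref{Theta} is attained. The map $t\mapsto R_t$ is a decreasing bijection of $(e^{1/e},2]$ onto $[1,\infty)$, and $\Theta$ is its inverse. Moreover,
\begin{equation}\label{asym}
 \ln\Theta(R)=\frac1e+\frac{\pi^2}{2e\ln^2R}+O\left(\frac{1}{\ln^3R}\right),\qquad R\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
(i) We first show that
\begin{equation}\label{window}
 \ln\Theta(R)=\sup_{u\in\mathcal U}\,\min_{0\le b\le\ln R}L_u(b).
\end{equation}
The right-hand side does not change if the interval is shifted. So the inequality ``$\le$'' follows from \eqref{AN} and the Lipschitz property of $L_u$. Let $u_n$ be a maximizing sequence in \eqref{window}, and let $u$ be its concatenation with $T_n=n$. By \eqref{local}, $L_u(b_n+r)-L_{u_n}(r)\to 0$ uniformly in $r\in[0,\ln R]$. The smoothing of $u$ proves the opposite inequality and attains the supremum in \eqref{Theta}.

(ii) By \eqref{window}, for any $\psi\in\mathcal C$ and $0<B_0\le B_1$
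\begin{equation}\label{lower}
 \Theta(B_1/B_0)\ge\min_{[B_0,B_1]}A_\psi.
\end{equation}
Assume in addition that the profile $v$ of $\psi$ has the slope $0$ to the left of $\ln B_0$ and the slope $1$ to the right of $\ln B_1$. Then
\begin{equation}\label{upper}
 \Theta(B_1/B_0)\le\max_{[B_0,B_1]}A_\psi.
\end{equation}
Indeed, for any $u\in\mathcal U$ the difference $u-v$ is non-decreasing to the left of $I=[\ln B_0,\ln B_1]$ and non-increasing to the right of it. Hence it attains its global maximum at some $b\in I$. This means that $u(x)-u(b)\le v(x)-v(b)$ for all $x$, and \eqref{L} yields $L_u(b)\le L_v(b)$.

(iii) Let $\psi=0$ on $[0,y_t]$ and $\psi=\chi_t$ on $[y_t,\infty)$. On the latter interval $y\chi_t'(y)\ge\chi_t(y)$, so $\chi_t(y)/y$ is non-decreasing. By \eqref{chi}, $\chi_t'$ is non-decreasing there too, and $\psi\in\mathcal C$. We have $\hat y(B)=y_t$ for $B\le 1/R_t$ and $\hat y(B)=B$ for $B\ge 1$. For $B\in[1/R_t,1]$ the equation \eqref{chi} gives $\psi(t\hat y(B))=B$, that is, $A_\psi(B)=t$. By \eqref{lower} and \eqref{upper},
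\begin{equation}\label{inverse}
 \Theta(R_t)=t.
\end{equation}

(iv) To prove \eqref{asym}, take a real number $m\ge 4$ and put
$$ \theta=\frac{\pi}{m},\qquad\beta=\theta\cot\theta,\qquad\ln t_m=\frac{\theta e^{-\beta}}{\sin\theta},\qquad f(x)=e^{\beta x}\sin\theta x.$$
Then $f'(x)=f(x+1)\ln t_m$. So $f$ increases on $[0,m-1]$ and decreases on $[m-1,m+1]$. The function $g$, defined by $g(t_m^x)=f(x)$, satisfies
$$ yg'(y)=f(x+1),\qquad y^2g''(y)=f(x+2)-f(x+1),\qquad y=t_m^x.$$
The last difference is positive on $[0,m-3]$, decreasing on $[m-3,m-2]$ and negative on $[m-2,m-1]$. Let $z\in(m-3,m-2)$ be its zero. Put $\psi=0$ on $[0,1]$, $\psi=g$ on $[1,t_m^z]$, and continue $\psi$ to the right by its tangent. Then $\psi\in\mathcal C$, and $\psi\ge g$ on $[1,t_m^{z+1}]$.

For $B=f(x+1)$, $0\le x\le z$, we have $\hat y(B)=t_m^x$ and $\psi(t_m^{x+1})\ge B$, with equality if $x\le z-1$. Thus $A_\psi\le t_m$ on $[f(1),f(z+1)]$, and $A_\psi=t_m$ on $[f(1),f(z)]$. The estimate \eqref{upper} applies to the first interval, and \eqref{lower} to the second. Since
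$$ f(z+1)\le f(m-1)=e^{\beta(m-2)}f(1),\qquad f(z)\ge f(m-3)\ge e^{\beta(m-4)}f(1),$$
we obtain
$$ \Theta\bigl(e^{\beta(m-2)}\bigr)\le t_m\le\Theta\bigl(e^{\beta(m-4)}\bigr).$$
Here $\beta<1$ and $\beta=1-\theta^2/3+O(\theta^4)$. So $t_{\ln R+5}\le\Theta(R)\le t_{\ln R+2}$ for large $R$. It remains to note that $\ln t_m=e^{-1}\bigl(1+\theta^2/2+O(\theta^4)\bigr)$.

(v) The function $\chi_t(y)$ is jointly continuous, and $\chi_t'(y_t)>0$. Hence $y_t$ and $R_t$ are continuous in $t$. By \eqref{inverse}, $R_t$ is strictly decreasing, and clearly $R_2=1$. By \eqref{asym} and monotonicity, $\Theta(R)>e^{1/e}$ for all $R$. Therefore \eqref{inverse} implies that $R_t\to\infty$ as $t\downarrow e^{1/e}$.
\end{proof}

\begin{table}[ht]
\caption{Rounded values of the sharp bounds in Theorems~\ref{th:1} and \ref{th:3}.}\label{tab:1}
\begin{tabular}{llllll}
\hline\noalign{\smallskip}
$\ell$ & $1$ & $1.3104$ & $1.4142$ & $1.4427$ & $e^{1/e}\approx 1.4447$\\
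$H(\ell)$ & $2$ & $1.93$ & $1.82$ & $1.63$ & $e^{1/e}$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
$t$ & $2$ & $1.75$ & $1.6$ & $1.5$ & $\downarrow e^{1/e}$\\
$R_t$ & $1$ & $2.0$ & $6.1$ & $94$ & $\uparrow\infty$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:3}
The examples of Theorems~\ref{th:1} and \ref{th:3} give lower bounds for other schemes as well. Suppose that the rewards $\Psi_i(x)\ge 0$ sum to at most $M$, and that the reward per unit $\Psi_i(x)/x_i$ is non-increasing in $x_i$. Let $(y,\dots,y)$, $y>0$, be a Nash equilibrium. A deviation to $ry$, $r<1$, is unprofitable, so $(1-r)\Psi_i\ge\varphi(y)-\varphi(ry)$. Letting $r\uparrow 1$ and summing over $i$, we get $Ny\varphi'(y)\le M$. Hence $s^*/(Ny)\ge A_\varphi(M/N)\ge(1-1/N)\mathscr A_N$.
\end{remark}

We finish with heterogeneous agents, whose costs differ by random factors.

\begin{theorem}\label{th:4}
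Let $\varphi_i=c_i\varphi$, where $\varphi$ is admissible and $c_i$ are i.i.d.\ random variables, bounded from below by a positive constant. There is a non-random admissible cost such that the price of anarchy $\widetilde{\mathscr A}_N$ for $N$ identical agents with this cost satisfies
$$ \mathscr A_N/\widetilde{\mathscr A}_N\to 1\quad\text{a.s.}$$
In particular, the upper bounds of Theorems~\ref{th:1} and \ref{th:3} hold almost surely. If $\varphi(y)=y^\alpha$, $\alpha\ge 1$, then $\mathscr A_N\to\alpha^{1/\alpha}$ a.s.
\end{theorem}

\begin{proof}
Let $F$ be the distribution function of $c_1$, let $q$ be its quantile function, and let $\underline c>0$ be the essential infimum of $c_1$. Put
$$ C(y)=\inf\left\{\int_0^1q(\omega)\varphi(x(\omega))\,d\omega:\ \int_0^1x(\omega)\,d\omega=y,\ x\ge 0\right\}.$$
This function is convex, and $\underline c\,\varphi(y)\le C(y)\le q(1/2)\varphi(2y)/2$. So $C\in\mathcal C$. Define $q_N$ and $C_N$ in the same way from the empirical distribution function $F_N$. The objects of Section~\ref{sec:2} related to $C_N$ carry the index $N$, and those related to $C$ carry no index. By the Jensen inequality, $NC_N(s/N)$ is the least total cost of the output $s$. Hence $s^*=Ny_N^*(M/N)$.

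(i) Fix $\kappa>1$. Since $F(\kappa\underline c)>0$, the Glivenko--Cantelli theorem shows that a.s.\ $F_N/F\to 1$ uniformly on $[\kappa\underline c,\infty)$. Both functions vanish below $\underline c$. Thus, for large $N$ and all $c$,
$$ F_N(c)\le\kappa F(\kappa c),\qquad F(c)\le\kappa F_N(\kappa c).$$
It follows that $q(\omega/\kappa)\le\kappa q_N(\omega)$ and $q_N(\omega/\kappa)\le\kappa q(\omega)$. Replacing a plan $x(\omega)$ by $x(\kappa\omega)$ on $(0,1/\kappa)$ and by zero elsewhere, we obtain
$$ C(y/\kappa)\le C_N(y)\le C(\kappa y),\qquad y\ge 0.$$
Therefore $|\ln y_N^*(B)-\ln y^*(B)|\le\ln\kappa$ and $|\Phi_N(B)-\Phi(B)|\le B\ln\kappa$ for all $B$. For $\delta>0$ we deduce that
$$ \ln\hat y_N(B)\le\frac{\Phi_N((1+\delta)B)-\Phi_N(B)}{\delta B}\le\ln\hat y(B)+\delta+\frac{2+\delta}{\delta}\ln\kappa,$$
and similarly with $\hat y_N$, $\hat y$ interchanged. Letting $\kappa\downarrow 1$ along a sequence and then $\delta\downarrow 0$, we see that a.s.\ $A_{C_N}(B)/A_C(B)\to 1$ uniformly in $B>0$.

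(ii) Let $\sigma_N=\overline x_i/\overline s$ be the largest equilibrium share. Among the $k=NF_N(\kappa\underline c)$ agents with factors at most $\kappa\underline c$ there is an agent $j$ with a share at most $1/k$. As $\overline x_j\le\overline x_i$ and $c_j\le\kappa c_i$, the conditions \eqref{foc} give
$$ \frac{M}{\overline s}\left(1-\frac1k\right)\le c_j\varphi'(\overline x_j)\le\kappa c_i\varphi'(\overline x_i)=\kappa\frac{M}{\overline s}(1-\sigma_N).$$
Here $k\to\infty$ a.s., and $\kappa>1$ is arbitrary. So $\sigma_N\to 0$ a.s.

(iii) Let $\hat x\ge 0$ maximize $M\ln\sum_ix_i-\sum_i\varphi_i(x_i)$. Then $\hat s=\sum_i\hat x_i=N\hat y_N(M/N)$, and $\varphi_i'(\hat x_i)\ge M/\hat s$, with equality if $\hat x_i>0$. If $\overline s>\hat s$, then $\overline x_i>\hat x_i$ for some $i$, which leads to the contradiction $M/\overline s>\varphi_i'(\overline x_i)\ge M/\hat s$. If $\overline s<\hat s$, then $\overline x_i<\hat x_i$ for some $i$, and $(1-\sigma_N)M/\overline s\le\varphi_i'(\overline x_i)\le M/\hat s$. Thus
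$$ (1-\sigma_N)\hat s\le\overline s\le\hat s.$$

Together, (i)--(iii) show that $\mathscr A_N/A_C(M/N)\to 1$ a.s. The first assertion follows by smoothing the profile of $C$. If $\varphi(y)=y^\alpha$, then $C$ is homogeneous of degree $\alpha$, and $A_C\equiv\alpha^{1/\alpha}$.
\end{proof}

\begin{remark}\label{rem:4}
For $\alpha>1$ the last assertion of Theorem~\ref{th:4} was proved in \cite{RU}. The case $\alpha=1$ is Conjecture~1 of that paper.
\end{remark}

\end{document}
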